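\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\ve{\varepsilon}
\def\ov{\overline}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\cK{\mathcal{K}}
\def\capa{\operatorname{cap}}

\title{Generic noncontrollability of the interface of a two-phase Stefan problem in dimensions two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent It is shown that the solid--liquid interface of the two-phase Stefan problem on $\Omega\subset\R^d$, $d=2,3$, is not exactly controllable by a boundary heat flux. For every initial enthalpy in $L^2$, no open piece of a generic $C^\infty$ surface can be made to separate the two phases, whatever the final time and the $L^2$ control. Approximate control to $C^k$ surfaces has an exponentially large worst-case cost. Both facts follow from an estimate for weak solutions in dimensions $d\le3$: inside $\Omega$, the trajectories generated from a given state by a bounded set of controls have $\ve$-entropy $O(\log^{d+2}(1/\ve))$. The exponent is optimal. The main tool is a growth lemma for $w_t=a(t,x)\Delta w$, where $a$ is measurable, $0\le a\le1$, and may vanish on an arbitrary set.
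\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d=1,2,3$, be a bounded domain with smooth boundary $\Gamma$. Melting and solidification in $\Omega$, driven by a heat flux $u$ through $\Gamma$, are governed by the system
\begin{equation}\label{e1.1}
\begin{array}{ll}
y_t-\Delta\beta(y)=0&\mbox{in }Q=(0,T)\times\Omega,\\[1mm]
\partial_\nu\beta(y)=u&\mbox{on }\Sigma=(0,T)\times\Gamma,\\[1mm]
y(0)=y_0&\mbox{in }\Omega,
\end{array}
\end{equation}
where
\begin{equation}\label{e1.2}
\beta(r)=k_1\min(r,0)+k_2\max(r-\rho,0),\qquad k_1,k_2,\rho>0.
\end{equation}
Here $y$ is the enthalpy and $\theta=\beta(y)$ is the temperature. The material is solid where $y\le0$, liquid where $y\ge\rho$, and mushy in between. For $y_0\in L^2(\Omega)$ and $u\in L^2(\Sigma)$ there is a unique variational solution $y^u$ (see \cite{Bbook,Lions}). It is weakly continuous in $L^2(\Omega)$, and testing the equation with $\theta$ gives
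\begin{equation}\label{e1.3}
\sup_{0\le t\le T}|y^u(t)|_2\le C\big(1+|y_0|_2+\|u\|_{L^2(\Sigma)}\big).
\end{equation}

The basic control problem for the free boundary, recorded as open by Barbu \cite{Barbu}, is the following.
\begin{quote}\it Can a prescribed surface $\Gamma^*\subset\Omega$ be made the solid--liquid interface at time $T$ by some flux $u\in L^2(\Sigma)$?\end{quote}
No condition is put on the final temperature or on the size of $u$. Barbu treats a relaxed version, in which \eqref{e1.1} is regularized and a given set has only to be contained in a thickened mushy region. For $d=1$, local controllability results which include the position of the interface are proved in \cite{AFLS,BFS}. For $d=2$, Geshkovski and Maity \cite{GM} prove local null controllability of the one-phase problem with surface tension in a periodic strip. D\'{\i}az and Ramos \cite{DR} obtain approximate controllability in negative Sobolev spaces for nonlinearities which are essentially linear at infinity.

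An obstruction is to be expected for classical solutions, whose interfaces become analytic \cite{PSS}. However, a large control may produce changes of topology and degenerate fronts at any time, including $T$. The regularity theory of \cite{ACS} needs flatness and nondegeneracy, and so it does not exclude that such a control reaches the target.

We shall prove (Theorem \ref{t3.1}) that the answer is negative for weak solutions and controls of any size.
\begin{quote}\it Let $d=2,3$ and $y_0\in L^2(\Omega)$. For a generic $C^\infty$ surface $\Gamma^*$, there are no $T>0$ and $u\in L^2(\Sigma)$ such that an open piece of $\Gamma^*$ separates the solid from the liquid at time $T$.\end{quote}
``Generic'' refers to Baire category. The result also holds in the Gevrey classes of order $s>(d+1)/(d-1)$. In another version the exceptional set is the same for all initial data: a generic surface can carry the interface only at points which have never been inside a pure phase. Moreover (Theorem \ref{t3.4}), reaching $C^k$ surfaces within $\ve$ costs at least $\exp(c\ve^{-(d-1)/(k(d+2))})$ in the worst case.

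No regularity of the free boundary is used. Instead we count the trajectories (Theorem \ref{t2.5}).
\begin{quote}\it Let $d\le3$. In the interior of $\Omega$, the trajectories $y^u$ with fixed $y_0$ and $\|u\|_{L^2(\Sigma)}\le M$ fall into at most $\exp\big(C\log^{d+2}\frac{2+M}\ve\big)$ classes of diameter $\ve$.\end{quote}
This is the order found for the linear heat equation, although $y^u$ is in general discontinuous. The same bound holds for bounded sets of solutions of $y_t=\Delta\beta(y)$ with a common initial value, for every nondecreasing Lipschitz $\beta$.

Several ideas are borrowed. The iteration of a small gain over nested domains comes from Bebendorf and Hackbusch \cite{BH} and from Koch, R\"uland and Salo \cite{KRS}. The latter work is the closest in method, and it bounds from below the cost of control for linear heat equations with rough coefficients. Cell averages are used as determining functionals in \cite{JT}. The comparison of covering and packing numbers is Mandache's argument \cite{Man}. Category and entropy were used to disprove exact controllability in \cite{BMS} and \cite{Sh}, respectively.

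The new difficulty is that the equation for the difference of two solutions has a diffusivity which may vanish on an arbitrary measurable set. Growth lemmas of Krylov--Safonov type, including the weighted ones of \cite{CFP}, do not apply to it. Their replacement, Proposition \ref{p2.3}, is the core of this work.

\bigskip\noindent{\bf Notations.} We write $|\cdot|_2$ for the norm of $L^2(\Omega)$, and $\langle f\rangle_K$ for the mean of $f$ over $K$. If $B$ is a ball, $\lambda B$ is the concentric ball dilated by $\lambda$, and
$$\cW(B)=C([0,T]\times\ov B)\cap W^{2,1}_2((0,T)\times B).$$
A \emph{grid of mesh $h$} is any translate of the family of closed cubes $h(k+[0,1]^d)$, $k\in\mathbb Z^d$. The \emph{entropy} $H_\ve(\cK)$ is the logarithm of the least number of sets of diameter at most $\ve$ which cover $\cK$. A subset of $\cK$ with mutual distances greater than $\ve$ thus has at most $e^{H_\ve(\cK)}$ elements. The positive constants $c,C$ may change from line to line.

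\section{The entropy of the two-phase Stefan system}

In this section $d\le3$. Except in Theorem \ref{t2.5}(ii), $\beta$ is any nondecreasing Lipschitz function with $\beta(0)=0$. After a change of the time unit, we may assume that its Lipschitz constant is at most $1$.

\begin{definition}\label{d2.1}
A \emph{weak solution} in $Q$ is a weakly continuous function $y:[0,T]\to L^2(\Omega)$ such that $y_t=\Delta\beta(y)$ in $\mathcal D'(Q)$. No boundary condition is imposed. Its \emph{potential} is
$$W(t)=W_0+\int_0^t\beta(y(s))\,ds,\qquad W_0\in H^1_0(\Omega),\quad\Delta W_0=y(0).$$
\end{definition}

This is a variant of Duvaut's transformation. We have $\Delta W(t)=y(t)$ for every $t$, and so
\begin{equation}\label{e2.1}
W_t=\beta(\Delta W).
\end{equation}
If $\ov B\subset\Omega$, then $t\mapsto W(t)$ is bounded in $H^2(B)$ and Lipschitz in $L^2(B)$. Since $d\le3$, this yields
\begin{equation}\label{e2.2}
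W\in\cW(B),\qquad\max_{[0,T]\times\ov B}|W|\le C\sup_t|y(t)|_2.
\end{equation}
The difference $w$ of two solutions to \eqref{e2.1} satisfies
\begin{equation}\label{e2.3}
w_t=a\Delta w\ \mbox{ a.e.},\qquad a\mbox{ measurable},\quad0\le a\le1,
\end{equation}
where $a$ is a difference quotient of $\beta$. We first regularize $a$, as in Oleinik's uniqueness proof.

\begin{lemma}\label{l2.2}
Let $w\in\cW(B)$ satisfy \eqref{e2.3}. There are smooth functions $a_n:\R\times\R^d\to[1/n,1]$ with bounded derivatives, and $w_n\in\cW(B)$, smooth in $(0,T]\times B$, such that $\partial_tw_n=a_n\Delta w_n$, $w_n=w$ on the parabolic boundary, and
$$\sup_t\|w_n(t)-w(t)\|_{H^1(B)}+\|\partial_tw_n-w_t\|_{L^2((0,T)\times B)}\to0.$$
In particular, $|w|$ attains its maximum on the parabolic boundary.
\end{lemma}

\begin{proof}
Extend $a$ by zero and mollify $\max(a,1/n)$. For a small enough mollification parameter, the resulting $a_n$ satisfy
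$$\delta_n=\iint a_n^{-1}(a_n-a)^2|\Delta w|^2\to0.$$
Let $w_n$ solve the Cauchy--Dirichlet problem for $\partial_t-a_n\Delta$ with data $w$. Its regularity is standard \cite{LSU}. The function $e=w_n-w$ has zero data and satisfies $e_t-a_n\Delta e=(a_n-a)\Delta w$. Multiplying by $-\Delta e$, we get
$$\sup_t\int|\nabla e(t)|^2+\iint a_n|\Delta e|^2\le2\delta_n.$$
Since $a_n\le1$, the equation also gives $e_t\to0$ in $L^2$. The maximum principle for $w_n$ passes to the limit.
\end{proof}

\begin{proposition}\label{p2.3}
There are absolute constants $r,\eta\in(0,\frac12)$ with the following property. Let $T>0$ be arbitrary, fix a grid of mesh $r$, and let $w\in\cW(B_1)$ satisfy \eqref{e2.3}. Assume that $|w|\le1$, $|w(0,\cdot)|\le\frac12$, and
\begin{equation}\label{e2.4}
|\langle w(jr^2)\rangle_K|\le\tfrac12
\end{equation}
for all grid cubes $K\subset B_1$ and all integers $j\ge1$ with $jr^2\le T$. Then $|w|\le1-\eta$ on $[0,T]\times B_{1/4}$.
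\end{proposition}

\begin{proof}
$1^\circ$. {\it Reductions.} Adding dummy variables, we may take $d=3$. By symmetry it suffices to bound $w$ from above. By Lemma \ref{l2.2}, we may assume that $a$ is smooth and bounded away from zero, provided that we replace $\frac12$ by $\frac35$ in \eqref{e2.4} and that no constant depends on $a$. We set $U=1-w$ and $L=\partial_t-a\Delta$. Then
\begin{equation}\label{e2.5}
LU=0,\qquad0\le U\le2,\qquad U(0,\cdot)\ge\tfrac12,\qquad\langle U(jr^2)\rangle_K\ge\tfrac25,
\end{equation}
and we have to show that $U\ge\eta$ on $(0,T]\times B_{1/4}$.

Let $G$ be the Green operator of $-\Delta$ in $B_1$. For a compact set $E\subset\ov B_{1/2}$, let $\mu_E$ be its equilibrium measure in $B_1$ and let $q_E=G\mu_E$. The mass of $\mu_E$ is at most $4\pi$. Moreover, $q_E(x)$ is the probability that Brownian motion started at $x$ hits $E$ before leaving $B_1$. (See \cite{PS} for the potential theory used here.)

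\medskip\noindent$2^\circ$. {\it A reciprocity inequality.} We claim that, if $0<t_1\le T$ and $U(t_1)\le\ve$ on $E$, then for each closed cube $K\subset B_1$ of side $r$,
\begin{equation}\label{e2.6}
\langle U(t_1)\rangle_K\le\frac14+2\langle1-q_E\rangle_K+\frac{64\pi\ve}r.
\end{equation}

Take nonnegative $\varphi_1,\varphi_2\in C_0^\infty(B_1)$ with $G\varphi_1\le1$, $G\varphi_2\le1/r$ and $\int\varphi_2=1$. For $i=1,2$, let $p_i$ solve the backward problem
$$\partial_tp_i+a\Delta p_i=0\mbox{ in }(0,t_1)\times B_1,\qquad p_i|_{\partial B_1}=0,\qquad p_i(t_1)=G\varphi_i.$$
It is smooth up to the boundary, because $\varphi_i$ has compact support. The function $m_i=-\Delta p_i$ satisfies
$$\partial_tm_i+\Delta(am_i)=0,\qquad m_i|_{\partial B_1}=0,\qquad m_i(t_1)=\varphi_i.$$
Hence $m_i\ge0$ and $\partial_tp_i=am_i\ge0$. It follows that
$$0\le p_i(t)=Gm_i(t)\le G\varphi_i,\qquad Lp_i=2am_i.$$

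Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac18]$ and to $1$ on $[\frac14,\infty)$. Define $f_i$ by the forward problem
$$Lf_i=2am_i\psi(U),\qquad f_i|_{\partial B_1}=0,\qquad f_i(0)=p_i(0).$$
By comparison, $0\le f_i\le p_i$. Since $\frac d{dt}\int f_1m_2=\int m_2Lf_1$, we have
$$\int f_1(t_1)\varphi_2=\int m_2(0)\,Gm_1(0)+2\int_0^{t_1}\!\!\int am_1m_2\psi(U).$$
The right-hand side is symmetric in the two indices. Therefore
\begin{equation}\label{e2.7}
\int f_1(t_1)\varphi_2=\int f_2(t_1)\varphi_1.
\end{equation}

Next, on $[0,t_1]\times\ov B_1$ we have
\begin{equation}\label{e2.8}
f_2\le\frac8r\,U,\qquad U\le\frac14+2(1-p_1+f_1).
\end{equation}
Indeed, the first inequality holds where $U\ge\frac18$, which includes $t=0$, and it holds on $\partial B_1$. Where $U<\frac18$, both sides are annihilated by $L$, and so the maximum principle applies. The second inequality holds where $U\le\frac14$. It also holds on the parabolic boundary, where $p_1=f_1$. Where $U>\frac14$, both sides are again annihilated by $L$.

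By \eqref{e2.7} and \eqref{e2.8},
$$\int U(t_1)\varphi_2\le\frac14+2\int(1-G\varphi_1)\varphi_2+\frac{16}r\int U(t_1)\varphi_1.$$
We take for $\varphi_1$ and $\varphi_2$ radial mollifications of $\mu_E$ and of $r^{-3}\mathbf 1_K$. These are admissible, because $G\mu_E\le1$, $G(r^{-3}\mathbf1_K)\le1/r$, and radial mollification does not increase a Green potential. Letting the mollification parameter tend to zero, we obtain \eqref{e2.6}.

\medskip\noindent$3^\circ$. {\it A sublevel set which is thick at many scales.} Let $X$ be a Brownian motion in $\R^3$ with generator $\Delta$. Fix $S\in(0,\frac14]$ such that
\begin{equation}\label{e2.9}
\PP\Big(\sup_{s\le2SR^2}|X_s-X_0|\ge R/4\Big)\le\frac1{32}
\end{equation}
for $R=1$, and hence, by scaling, for all $R>0$. For an integer $n$ to be chosen later, set
$$R_i=2^{-i-2}\quad(1\le i\le n),\qquad r=\sqrt S\,R_n.$$
Assume that $0<\ve<\frac12$ and that $U(t_0,x_0)\le\ve/32$ for some $(t_0,x_0)\in(0,T]\times B_{1/4}$. We claim that there are a time $t_1=jr^2\in(0,t_0]$ and a point $x_1$ such that the set
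$$E=\{x\in\ov B_{1/2};\ U(t_1,x)\le\ve\}$$
satisfies
\begin{equation}\label{e2.10}
\capa\big(E\cap\ov B_{R_i}(x_1)\big)\ge c_0R_i\quad\mbox{for at least $n/16$ indices $i$.}
\end{equation}
Here $\capa$ is the Newtonian capacity and $c_0>0$ is an absolute constant.

Start $X$ at $x_0$ and define a backward clock by
$$\tau'(s)=-1/a(\tau(s),X_s),\qquad\tau(0)=t_0.$$
Note that $\tau'\le-1$. Let $\sigma$ be the first time at which $|X_s|=\frac12$ or $U(\tau(s),X_s)=\ve$. Since $U(0,\cdot)\ge\frac12$, the clock stays positive on $[0,\sigma]$. By It\^o's formula, $U(\tau(s),X_s)$ stopped at $\sigma$ is a nonnegative martingale. It therefore reaches $\ve$ with probability at most $\frac1{32}$. Together with \eqref{e2.9}, this gives
\begin{equation}\label{e2.11}
\PP(\sigma\le2S)\le\tfrac1{16}.
\end{equation}
We define the random variables
$$t_1=r^2\lfloor\tau(S)/r^2\rfloor,\qquad x_1=X_S,$$
and we let $E$ be as above, with $E=\emptyset$ if $t_1\le0$.

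Fix $R=R_i$ and put $\ell=SR^2$, so that $r^2\le\ell\le S$. Let $\widetilde X$ be an independent Brownian motion started at $0$. For $b\in[S-\ell,S]$, consider the path which branches off $X$ at time $b$:
$$X^b_s=X_s\quad(s\le b),\qquad X^b_s=X_b+\widetilde X_{s-b}\quad(s\ge b).$$
Denote by $\tau^b,\sigma^b$ its clock and its stopping time. Let $A_b$ be the event on which
$$\tau^b(S)\le\tau(S),\quad\sigma^b>2S,\quad|X_S-X_b|\le R/4,\quad\sup_{s\le2\ell}|\widetilde X_s|\le R/4.$$
The pair $(X,X^b)$ is exchangeable, so the first condition has probability at least $\frac12$. By \eqref{e2.9} and \eqref{e2.11},
$$\PP(A_b)\ge\tfrac12-\tfrac1{16}-\tfrac2{32}=\tfrac38.$$

Define $s_b$ by $\tau^b(s_b)=t_1$ and set $Z_b=X^b_{s_b}$. Since $\tau^b(b)=\tau(b)\ge t_1$, we always have $s_b\ge b$. On $A_b$ we also have
$$\tau^b(S+r^2)\le\tau(S)-r^2<t_1.$$
Thus, on $A_b$, $s_b<S+r^2\le2S<\sigma^b$ and $s_b-b\le2\ell$. Consequently
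\begin{equation}\label{e2.12}
t_1>0\quad\mbox{and}\quad Z_b\in E\cap\ov B_R(x_1)\qquad\mbox{on }A_b.
\end{equation}

Now condition on the whole path $X$. Write $\widetilde\PP,\widetilde\EE$ for probability and expectation with respect to $\widetilde X$, and introduce the measures
$$m=\frac1\ell\int_{S-\ell}^S\widetilde\PP(Z_b\in\cdot\,,\ A_b)\,db,\qquad\lambda=\frac1\ell\int_{S-\ell}^S\delta_{X_b}\,db.$$
Let $N(x)=(4\pi|x|)^{-1}$ and $I(m)=\int N*m\,dm$. Given $X$, the number $t_1$ is fixed and $s_b-b$ is a bounded stopping time for $\widetilde X$. Since $N$ is positive and superharmonic,
$$\widetilde\EE N(x-Z_b)\le N(x-X_b)\quad\mbox{for every }x.$$
Hence $N*m\le N*\lambda$, and so
$$I(m)\le\int N*\lambda\,dm=\int N*m\,d\lambda\le I(\lambda).$$
Moreover,
\begin{equation}\label{e2.13}
\EE I(\lambda)=\frac C{\ell^2}\int_0^\ell\!\!\int_0^\ell|b-b'|^{-1/2}\,db\,db'=\frac{C_0}R,
\end{equation}
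with $C_0$ absolute.

The mass $|m|$ is at most $1$ and has expectation at least $\frac38$. Thus $\PP(|m|\ge\frac14)\ge\frac18$. By \eqref{e2.13}, $\PP(I(\lambda)>16C_0/R)\le\frac1{16}$. In view of \eqref{e2.12}, with probability at least $\frac1{16}$ we have
$$\capa\big(E\cap\ov B_R(x_1)\big)\ge\frac{|m|^2}{I(m)}\ge\frac R{256\,C_0}=:c_0R.$$
Neither $t_1$ nor $x_1$ depends on $i$. The expected number of indices for which this inequality holds is at least $n/16$, and so some path satisfies \eqref{e2.10}. For this path $E\ne\emptyset$. Hence $t_1>0$ and $|x_1|\le\frac58$.

\medskip\noindent$4^\circ$. {\it Conclusion.} The balls $\ov B_{2R_i}(x_1)$ lie in $B_1$. The Green function of $B_{2R}$ is at least $c/R$ on $\ov B_R\times\ov B_R$. So, if $i$ is one of the indices in \eqref{e2.10}, Brownian motion started in $\ov B_{R_i}(x_1)$ hits $E$ before leaving $B_{2R_i}(x_1)$ with probability at least an absolute constant $c_1\in(0,1)$. By the strong Markov property,
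$$\sup_{\ov B_{R_i}(x_1)}(1-q_E)\le(1-c_1)\sup_{\ov B_{2R_i}(x_1)}(1-q_E).$$
It follows that $1-q_E\le(1-c_1)^{n/16}$ on $\ov B_{R_n}(x_1)$.

We now fix $n$ such that $(1-c_1)^{n/16}\le\frac1{40}$. This determines $r$, and we take $\ve=r/(1280\pi)$. A grid cube $K$ containing $x_1$ lies in $B_{R_n}(x_1)$, because $r\le R_n/2$. By \eqref{e2.6},
$$\langle U(t_1)\rangle_K\le\tfrac14+\tfrac1{20}+\tfrac1{20}<\tfrac25,$$
which contradicts \eqref{e2.5}. The proposition therefore holds with $\eta=\ve/32$.
\end{proof}

Since the constants do not depend on $T$, the proposition can be applied on small balls over the whole time interval.

\begin{proposition}\label{p2.4}
Let $B$ be a ball of radius $\varrho$ and let $0<\ve\le M/2$. Let $\mathcal F\subset\cW(2B)$ be a family of solutions to \eqref{e2.1} such that $|W|\le M$ and $|W(0)-\widetilde W(0)|\le\ve/2$ for all $W,\widetilde W\in\mathcal F$. Then, in the norm of $C([0,T]\times\ov B)$,
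$$H_\ve(\mathcal F)\le C(\varrho,T)\log^{d+2}(M/\ve).$$
\end{proposition}

\begin{proof}
Set $A_j=2M(1-\eta)^j$ and let $J$ be the first index with $A_J\le\ve$. Then $J\le C\log(M/\ve)$. Put $R=\varrho/J$, and let $D_j$, $0\le j\le J$, be the closed ball of radius $2\varrho-jR$ concentric with $B$. Fix a grid of mesh $h=rR$.

We construct partitions of $\mathcal F$ whose classes at stage $j$ have diameter at most $A_j$ in $C([0,T]\times D_j)$. At stage $0$ there is a single class. Take a class at stage $j<J$ and consider the functionals
$$W\mapsto\langle W(ih^2)\rangle_K,\qquad 0<ih^2\le T,$$
where $i$ is an integer and $K$ is a grid cube lying in the $R$-neighbourhood of $\partial D_{j+1}$. These cubes are contained in $D_j$. There are at most $CJ^{d-1}$ cubes and $CJ^2$ times. On the given class, each functional ranges in an interval of length $A_j$. Cutting each of these intervals in half, we split the class into at most $2^{CJ^{d+1}}$ subclasses.

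Let $w$ be the difference of two elements of a subclass, and let $x\in\partial D_{j+1}$. Since $A_j>\ve$, the function
$$(t,\xi)\mapsto A_j^{-1}w(R^2t,x+R\xi)$$
satisfies the assumptions of Proposition \ref{p2.3}. Thus $|w|\le A_{j+1}$ on $[0,T]\times\partial D_{j+1}$. Also $|w(0)|\le A_j/2\le A_{j+1}$. By the maximum principle of Lemma \ref{l2.2}, $|w|\le A_{j+1}$ on $[0,T]\times D_{j+1}$.

After $J$ stages we have at most $2^{CJ^{d+2}}$ classes, and $D_J=\ov B$.
\end{proof}

Let $\omega$ be a nonempty open set with $\ov\omega\subset\Omega$. We compare weak solutions by means of the pseudodistance
\begin{equation}\label{e2.14}
\sup_{0\le t\le T}\|y(t)-\widetilde y(t)\|_{L^1(\omega)}+\|\beta(y)-\beta(\widetilde y)\|_{L^2((0,T)\times\omega)}.
\end{equation}

\begin{theorem}\label{t2.5}
Let $d\le3$ and $y_0\in L^2(\Omega)$. All entropies below refer to \eqref{e2.14}.

{\rm(i)} Let $\beta$ be nondecreasing and Lipschitz, with $\beta(0)=0$. The set $\mathcal Y_M$ of weak solutions with $y(0)=y_0$ and $\sup_t|y(t)|_2\le M$ satisfies
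$$H_\ve(\mathcal Y_M)\le C\log^{d+2}(M/\ve),\qquad0<\ve\le M/2,$$
where $C$ depends only on $\Omega,\omega,T$ and the Lipschitz constant of $\beta$.

{\rm(ii)} Let $\beta$ be given by \eqref{e1.2} and let $\mathcal R_M=\{y^u;\ \|u\|_{L^2(\Sigma)}\le M\}$. Then
\begin{equation}\label{e2.15}
H_\ve(\mathcal R_M)\le C\log^{d+2}\frac{2+M}\ve,\qquad M>0,\quad0<\ve\le1,
\end{equation}
with $C$ independent of $M$ and $\ve$. If $\operatorname{ess\,inf}y_0>\rho$, then for each $M>0$ we also have $H_\ve(\mathcal R_M)\ge c\log^{d+2}(1/\ve)$ for all small $\ve$.
\end{theorem}

\begin{proof}
$1^\circ$. {\it The upper bound.} Cover $\ov\omega$ by finitely many balls $B$ with $\ov{4B}\subset\Omega$, and let $0<\delta\le M/2$. All the potentials have the same initial value. By \eqref{e2.2} and Proposition \ref{p2.4}, we can split $\mathcal Y_M$ into at most $\exp(C\log^{d+2}(M/\delta))$ classes with the following property. The difference $w$ of the potentials of two solutions $y,\widetilde y$ in the same class satisfies $|w|\le\delta$ on each $[0,T]\times2B$. Recall that $w(0)=0$, $\Delta w=y-\widetilde y$ and $w_t=\beta(y)-\beta(\widetilde y)$.

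Take balls $B\Subset B'\Subset B''\Subset2B$. An integration by parts with a cutoff gives
$$\int_0^T\!\!\int_{B''}|\nabla w|^2\le C\int_0^T\!\!\int_{2B}(w^2+|w\Delta w|)\le C\delta M.$$
Let $\zeta\in C_0^\infty(B'')$ be equal to $1$ on $B'$. By \eqref{e2.3}, $w_t^2\le w_t\Delta w$. Hence
$$\iint\zeta^2w_t^2\le-\frac12\int\zeta^2|\nabla w(T)|^2-2\iint\zeta w_t\nabla\zeta\cdot\nabla w,$$
and so $\|w_t\|^2_{L^2((0,T)\times B')}\le C\delta M$.

Now let $w_n$ be given by Lemma \ref{l2.2} on $2B$. It is smooth in $[0,T]\times2B$, since $w_n(0)=0$. The functions $z_n=\Delta w_n$ and $v_n=\partial_tw_n$ have the same sign and satisfy $\partial_tz_n=\Delta v_n$. Kato's inequality gives $\partial_t|z_n|\le\Delta|v_n|$. We test this with a nonnegative cutoff supported in $B'$ and equal to $1$ on $B$, and let $n\to\infty$. By lower semicontinuity,
$$\|\Delta w(t)\|_{L^1(B)}\le C\|w_t\|_{L^1((0,T)\times B')},\qquad0\le t\le T.$$
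Thus \eqref{e2.14} is at most $C(\delta M)^{1/2}$. The choice $\delta=c\ve^2/M$ proves (i), and \eqref{e2.15} follows by \eqref{e1.3}.

\medskip\noindent$2^\circ$. {\it The lower bound.} For $u=0$ the temperature $\bar\theta$ solves the Neumann problem for $\partial_t-k_2\Delta$, and $\bar\theta\ge\gamma$ for some $\gamma>0$. Write $x=(x',x_d)$ and choose a cube $K'\times I\subset\omega$ of side $l$. Let $A>0$ and let $n\ge A$ be an integer. For
$$\xi\in\tfrac{2\pi}l\{-n,\dots,n\}^{d-1},\qquad\tau\in\tfrac{4\pi}T\{1,\dots,n^2\},$$
choose $\kappa\in\mathbb C$ with $k_2(\kappa^2-|\xi|^2)=An+i\tau$. (If $d=1$, omit $x'$ and $\xi$.) There are at least $n^{d+1}$ pairs $(\xi,\tau)$. Moreover, $|\kappa x_d|\le C_2n$ on $\ov\Omega$, with $C_2$ independent of $A$ and $n$. For real coefficients $\alpha=(\alpha_{\xi,\tau})$, the function
$$\Phi_\alpha=\operatorname{Re}\sum\alpha_{\xi,\tau}\,e^{(An+i\tau)t+i\xi\cdot x'+\kappa x_d}$$
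solves $\partial_t\Phi_\alpha=k_2\Delta\Phi_\alpha$. Let $\Psi_\alpha$ solve the same equation with zero flux and initial value $\Phi_\alpha(0)$, and set $\phi_\alpha=\Phi_\alpha-\Psi_\alpha$.

By the maximum principle, $|\Psi_\alpha|\le Cn^{d+1}e^{C_2n}|\alpha|_\infty$. On the other hand, for fixed $x_d$ we can extract the Fourier coefficients of $e^{-Ant}\Phi_\alpha$ on $(T/2,T)\times K'$. Since all the frequencies $\tau$ are positive, we get
$$\|\Phi_\alpha\|_{L^1((0,T)\times\omega)}\ge c\,e^{AnT/2-C_2n}|\alpha|_\infty.$$
Fix $A=(4C_2+4)/T$. Then, for some $C_3$ and all large $n$,
$$\|\phi_\alpha\|_{L^1((0,T)\times\omega)}\ge|\alpha|_\infty,\qquad\|\phi_\alpha\|_{L^\infty(Q)}+\|\partial_\nu\Phi_\alpha\|_{L^2(\Sigma)}\le e^{C_3n}|\alpha|_\infty.$$

Let each $\alpha_{\xi,\tau}$ range in $e^{-(C_3+2)n}\{0,1,\dots,\lfloor e^n\rfloor\}$. For large $n$, the control $u=\partial_\nu\Phi_\alpha$ has norm at most $M$, and $\bar\theta+\phi_\alpha>0$. Hence $\bar\theta+\phi_\alpha$ is the temperature of $y^u$. This gives at least $\exp(n^{d+2})$ elements of $\mathcal R_M$ with mutual distances at least $ce^{-(C_3+2)n}$. It remains to take $n=\lfloor\log(1/\ve)/(C_3+3)\rfloor$.
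\end{proof}

\section{The noncontrollability result}

From now on $d\in\{2,3\}$ and $\beta$ is given by \eqref{e1.2}. Surfaces are described as zero sets of functions $g\in\cX$. Here $\cX$ is either the space $C^k_b(\R^d)$, $1\le k\le\infty$, of functions with bounded continuous derivatives up to order $k$, or the Gevrey space
$$G^s=\Big\{g;\ \sup_\alpha\frac{\|\partial^\alpha g\|_\infty}{(|\alpha|!)^s}<\infty\Big\},\qquad s>\frac{d+1}{d-1}.$$
All these spaces are complete, and so their residual subsets are dense.

Let $x_0\in\Omega$ be a \emph{regular zero} of $g$, that is, $g(x_0)=0$ and $\nabla g(x_0)\ne0$. We say that $z\in L^2(\Omega)$ has a \emph{front along $\{g=0\}$ at $x_0$} if there are a ball $B\subset\Omega$ containing $x_0$ and numbers $\ell_1<\ell_2$ with the following property: $z\le\ell_1$ a.e.\ on one of the sets $B\cap\{\pm g>0\}$, and $z\ge\ell_2$ a.e.\ on the other. A solid--liquid interface is a front of the enthalpy with $\ell_1=0$ and $\ell_2=\rho$.

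\begin{theorem}\label{t3.1}
{\rm(i)} For every $y_0\in L^2(\Omega)$ there is a residual set $\mathcal G(y_0)\subset\cX$ such that, for all $g\in\mathcal G(y_0)$, $T>0$ and $u\in L^2(\Sigma)$, the state $y^u(T)$ has no front along $\{g=0\}$ at any point.

{\rm(ii)} There is a residual set $\mathcal G\subset\cX$, depending only on $\beta$, with the following property. Let $g\in\mathcal G$ and let $y$ be any weak solution in any cylinder $(0,T)\times\Omega$. If $y(T)$ has a front along $\{g=0\}$ at $x_0$, then no point $(t,x_0)$ with $0<t<T$ has a neighbourhood in which $y\le0$ a.e., or one in which $y\ge\rho$ a.e.
\end{theorem}

If the temperature is continuous, as it is for bounded solutions \cite{CE,DiB}, then (ii) implies that $\theta(t,x_0)=0$ for all $t\in(0,T)$. Such a front cannot be excluded, because $y=\rho\mathbf1_{\{g>0\}}$ is a stationary solution for every $g$.

A smooth closed hypersurface in $\Omega$ is the zero set of a function in $C_b^\infty$ which has only regular zeros and is constant and nonzero outside a compact set. Perturbing this function, we get from (i) the answer to the question of Section 1.

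\begin{corollary}\label{c3.2}
Let $d=2,3$ and $y_0\in L^2(\Omega)$. Every smooth closed hypersurface in $\Omega$ is a $C^\infty$ limit of smooth closed hypersurfaces $\Gamma^*$ such that, for all $T>0$ and $u\in L^2(\Sigma)$, no nonempty relatively open subset of $\Gamma^*$ separates the solid from the liquid in the state $y^u(T)$.
\end{corollary}

\noindent{\bf Proof of Theorem \ref{t3.1}.} We show first that a family of potentials with small entropy produces few fronts.

\begin{lemma}\label{l3.3}
Let $B$ be a ball, let $\ell_1<\ell_2$, and let $\cK\subset L^2(B)$ satisfy
\begin{equation}\label{e3.1}
H_\ve(\cK)\le C\log^{d+2}(1/\ve)\quad\mbox{for all small }\ve.
\end{equation}
Let $Z(\cK,B,\ell_1,\ell_2)$ be the set of $g\in\cX$ which have a regular zero in $B$ and for which some $V\in\cK$ satisfies, in the sense of distributions,
$$\Delta V\ge\ell_2\mbox{ in }B\cap\{g>0\},\qquad\Delta V\le\ell_1\mbox{ in }B\cap\{g<0\}.$$
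Then $Z=Z(\cK,B,\ell_1,\ell_2)$ is nowhere dense in $\cX$.
\end{lemma}

\begin{proof}
Fix $s>(d+1)/(d-1)$ such that $G^s$ embeds continuously in $\cX$. Suppose that $Z$ is dense in a nonempty open set $\mathcal O$, and pick $g_0\in Z\cap\mathcal O$. We may assume that $\partial_dg_0\ne0$ at some zero of $g_0$ in $B$. Then there are a box $K'\times I\Subset B$, with $K'$ a cube of side less than $1$, and a number $\gamma>0$, such that for each $x'\in K'$ the function $g_0(x',\cdot)$ takes on $I$ all the values in $[-\gamma,\gamma]$.

For large $n$, the cube $K'$ contains between $cn^{d-1}$ and $Cn^{d-1}$ points $x_i'$ of the lattice $\frac{2\pi}{2n+1}\mathbb Z^{d-1}$. Consider the Dirichlet kernel
$$D_n(x')=(2n+1)^{1-d}\sum_{k\in\{-n,\dots,n\}^{d-1}}e^{ik\cdot x'}.$$
It is real, it satisfies $D_n(x_i'-x_j')=\delta_{ij}$, and
$$\|D_n\|_{G^s}\le\sup_{j\ge0}\frac{n^j}{(j!)^s}\le e^{sn^{1/s}}.$$
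Put $\delta=\exp(-(s+1)n^{1/s})$ and
$$g_\alpha(x)=g_0(x)+\sum_i\alpha_iD_n(x'-x_i'),\qquad\alpha_i\in[0,\delta]\cap\delta^2\mathbb Z.$$
Then $\|g_\alpha-g_0\|_{G^s}\le Cn^{d-1}e^{-n^{1/s}}$. So, for large $n$, all the $g_\alpha$ belong to $\mathcal O$ and have a Lipschitz constant bounded independently of $n$. Choose $\widetilde g_\alpha\in Z$ with $\|\widetilde g_\alpha-g_\alpha\|_\infty\le\delta^2/8$, and let $V_\alpha\in\cK$ correspond to $\widetilde g_\alpha$.

Let $\alpha\ne\alpha'$, say $\alpha_i>\alpha_i'$. There is a point $x^*\in\{x_i'\}\times I$ with $g_0(x^*)=-(\alpha_i+\alpha_i')/2$. At this point $g_\alpha\ge\delta^2/2$ and $g_{\alpha'}\le-\delta^2/2$. Hence $\widetilde g_\alpha>0>\widetilde g_{\alpha'}$ on a ball $B_\varrho(x^*)\subset B$ of radius $\varrho=c\delta^2$. On this ball,
$$\Delta(V_\alpha-V_{\alpha'})\ge\ell_2-\ell_1.$$
Testing with a nonnegative bump function of scale $\varrho$, we find
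$$\|V_\alpha-V_{\alpha'}\|_{L^2(B)}\ge c\varrho^{2+d/2}\ge c\delta^7.$$
There are at least $\delta^{-cn^{d-1}}$ choices of $\alpha$. Therefore \eqref{e3.1} yields
$$c\,n^{d-1+1/s}\le C\,n^{(d+2)/s}.$$
This is false for large $n$, because $d-1>(d+1)/s$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t3.1} (continued).} In what follows, $B$ runs over the balls with rational centre and radius, $\ell_1<\ell_2$ over the rational numbers, and $m$ over the positive integers. A front remains a front if its ball is shrunk around $x_0$ and its levels are moved slightly towards each other. It is therefore enough to consider these parameters.

(i) For $\ov{2B}\subset\Omega$, let $W^u$ be the potential of $y^u$ and set
$$\cK_{B,m}=\{W^u(t)|_B;\ 0\le t\le m,\ \|u\|_{L^2((0,m)\times\Gamma)}\le m\}.$$
By \eqref{e1.3}, \eqref{e2.2} and Proposition \ref{p2.4}, these potentials have entropy $O(\log^{d+2}(1/\ve))$ in $C([0,m]\times\ov B)$. They are uniformly Lipschitz in time with values in $L^2(B)$, and so letting $t$ vary adds only $O(\log(1/\ve))$. Hence $\cK_{B,m}$ satisfies \eqref{e3.1}.

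Let $\mathcal G(y_0)$ be the complement of the union of the sets $\pm Z(\cK_{B,m},B,\ell_1,\ell_2)$. By Lemma \ref{l3.3}, it is residual. Suppose that $y^u(T)=\Delta W^u(T)$ has a front along $\{g=0\}$. Extending $u$ by zero for $t>T$ and taking $m$ large, we see that $g$ belongs to one of the removed sets.

(ii) Let $B=B_\varrho(\bar x)$ and let $\tau>0$ be rational. Consider the solutions $W$ to \eqref{e2.1} which belong to $\cW(2B)$ on the time interval $[0,\tau]$, satisfy $|W|\le m$, and are such that $W(0)$ extends holomorphically, with modulus at most $m$, to the polydisc of centre $\bar x$ and radius $4\varrho$. Let $\cK_{B,m,\tau}$ be the set of their final values $W(\tau)|_B$.

By Cauchy's estimates, $W(0)$ is determined on $2B$, up to an error $\ve/2$, by $O(\log^d(1/\ve))$ Taylor coefficients, each given with $O(\log(1/\ve))$ digits. So the family splits into $\exp(O(\log^{d+1}(1/\ve)))$ subfamilies to which Proposition \ref{p2.4} applies. Hence $\cK_{B,m,\tau}$ satisfies \eqref{e3.1}. Let $\mathcal G$ be the complement of the union of the sets $\pm Z(\cK_{B,m,\tau},B,\ell_1,\ell_2)$. It is residual and depends only on $\beta$.

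Suppose that $y(T)$ has a front along $\{g=0\}$ at $x_0$. Suppose also that $y\le0$ a.e., or $y\ge\rho$ a.e., in a neighbourhood of $(t_1,x_0)$, with $0<t_1<T$. Moving $t_1$ slightly, we may assume that $\tau=T-t_1$ is rational. In that neighbourhood $y$ solves a linear heat equation, and so $y(t_1)$ is analytic near $x_0$. Since $\Delta W(t_1)=y(t_1)$, the function $W(t_1)$ is analytic near $x_0$ as well. Consequently, for a small ball $B\ni x_0$ and a large $m$, the function $W(t_1+\cdot)$ belongs to the family above. Thus $W(T)|_B\in\cK_{B,m,\tau}$, and $g\notin\mathcal G$.\hfill$\Box$

\bigskip
The dependence of \eqref{e2.15} on $M$ also limits approximate controllability. We say that $u$ \emph{reaches $\{g=0\}$ within $\ve$} if
$$y^u(T)\ge\rho\mbox{ a.e.\ in }\Omega\cap\{g>\ve\},\qquad y^u(T)\le0\mbox{ a.e.\ in }\Omega\cap\{g<-\ve\}.$$

\begin{theorem}\label{t3.4}
Let $d=2,3$, $y_0\in L^2(\Omega)$, $T>0$, $1\le k<\infty$ and $\varrho>0$. Let $g_0\in C_b^k(\R^d)$ have a regular zero in $\Omega$. There is $c>0$ such that, for every small $\ve>0$, one can find $g$ with $\|g-g_0\|_{C^k}\le\varrho$ for which every control reaching $\{g=0\}$ within $\ve$ satisfies
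$$\|u\|_{L^2(\Sigma)}\ge\exp\Big(c\,\ve^{-\frac{d-1}{k(d+2)}}\Big).$$
\end{theorem}

\begin{proof}
Let $\omega\Subset\Omega$ be a ball centred at the regular zero. For large $n$, the set $\frac12\omega\cap\{g_0=0\}$ contains at least $cn^{d-1}$ points $x_i$ with mutual distances at least $1/n$. Fix $\psi\in C_0^\infty(B_1)$ with $\psi(0)=1$ and set
$$g_\alpha(x)=g_0(x)+2\ve\sum_i\alpha_i\psi(2n(x-x_i)),\qquad\alpha_i=\pm1.$$
For $n=\lfloor c_2\ve^{-1/k}\rfloor$, with $c_2$ small, we have $\|g_\alpha-g_0\|_{C^k}\le\varrho$. The $g_\alpha$ are uniformly Lipschitz, and so $\alpha_ig_\alpha>\ve$ on $B_{c\ve}(x_i)$.

Suppose that every $\{g_\alpha=0\}$ is reached within $\ve$ by a control of norm at most $M$. For $\alpha\ne\alpha'$, the two final enthalpies differ by at least $\rho$ on one of these small balls. Their distance in $L^1(\omega)$ is therefore at least $c\ve^d$. By \eqref{e2.15},
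$$c\,\ve^{-(d-1)/k}\le C\log^{d+2}\frac{C(2+M)}{\ve^d}.$$
For small $\ve$, this is impossible if $M=\exp(c'\ve^{-(d-1)/(k(d+2))})$ and $c'$ is small enough.
\end{proof}

\begin{remark}
The boundary condition enters the upper bounds only through \eqref{e1.3}. Theorems \ref{t2.5}(i) and \ref{t3.1}(ii) hold for every way of acting from the boundary which produces a weak solution. Our results concern the system \eqref{e1.1} itself, and they do not conflict with the inclusion theorem of \cite{Barbu} for the regularized model.

The restriction $d\le3$ is used in \eqref{e2.2} and, in an essential way, in \eqref{e2.13}. The latter is the classical fact that a Brownian path in $\R^3$ carries a measure of finite energy, which is false in higher dimensions.
\end{remark}

\begin{remark}
The unreachable surfaces are obtained by category and are not explicit. The proof says nothing about analytic targets, or about Gevrey classes of order $s\le(d+1)/(d-1)$. It also needs a jump of the enthalpy across the target, so it does not cover a zero set of the temperature with the same phase on both sides. Finally, the exponent $d+2$ is shown to be optimal for whole trajectories only. We do not claim that it is optimal for final states, or that the exponent in Theorem \ref{t3.4} is optimal.
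\end{remark}

\end{document}
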